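\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\amax}{\alpha_{max}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\etal}{\textit{et al}.}

\begin{document}
\title{A Short Proof and the Sharp One-Step Rate for SGD with Quadratic Line-Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for SGD with Quadratic Line-Search}
\institute{}
\maketitle

\begin{abstract}
Quadratic line-search sets the learning rate of stochastic gradient descent (SGD)
by fitting a parabola to the sampled loss. Hao, Jiang, Yu and Chiang stated a
linear convergence theorem for this method, for smooth and strongly convex losses
under interpolation. We give a proof of linear convergence that needs only one
two-sided curvature bound and the theorem of Pythagoras, and that yields the best
possible one-step rate. The rate printed in the original theorem is false when the
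cap on the step size is small, as a quadratic in two variables shows. Our theorem
implies the original one for every choice of constants for which it is true, and
corrects it for all other choices.
\end{abstract}

\section{Introduction}
Let $f_1,\dots,f_n:\mathbb{R}^m\to\mathbb{R}$ be differentiable losses, and let
$\theta^*$ solve
\begin{equation}
  \min_\theta\ f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta).
\end{equation}
From a given $\theta_0$, SGD performs the updates
$\theta_{k+1}=\theta_k-\alpha_k\nabla f_{i_k}(\theta_k)$, where the indices $i_k$
are independent and identically distributed. We write $\E_i$ for the average over
one such index. In the quadratic line-search of Hao \etal~\cite{hao}, the step size
$\alpha_k$ is the minimizer of an interpolating parabola, capped at a constant $\amax$.

Suppose that each $f_i$ is $L_i$-smooth, $\mu_i$-strongly convex and stationary at
$\theta^*$. Theorem~1 of \cite{hao} asserts that if
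\begin{equation}\label{eq:range}
  0<\amax<\min_i\Big\{\frac1{L_i}+\frac{\mu_i}{L_i^2}\Big\},
\end{equation}
then, with $g_i(\alpha)=1-(\mu_i+L_i)\alpha+L_i^2\alpha^2$,
\begin{equation}\label{eq:old}
  \E\norm{\theta_k-\theta^*}^2\le M^k\norm{\theta_0-\theta^*}^2,
  \qquad M=\E_i\max\Big\{g_i(\amax),\,1-\frac{\mu_i}{L_i}\Big\}.
\end{equation}
Condition \eqref{eq:range} says exactly that $g_i(\amax)<1$ for all $i$, so $M<1$.

This statement cannot be proved verbatim, because \eqref{eq:old} fails for some
small caps (Section~\ref{sec:counter}). We therefore prove the inequality, under the
same hypotheses, with the smallest constant $R$ that can stand in place of $M$.
The contributions of this paper are the following:
\begin{itemize}
  \item The rate $R$ is obtained by a short geometric argument that relies on no
        outside result (Lemma~\ref{lem} and Theorem~\ref{thm}).
  \item Linear convergence follows on the whole range \eqref{eq:range}. The printed
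        rate $M$ follows whenever $\amax\ge\max_i 1/(L_i+\mu_i)$
        (Corollary~\ref{cor}).
  \item The constant $R$ is shown to be optimal. Hence the printed statement is true
        for given constants if and only if $R\le M$, and then Theorem~\ref{thm}
        contains it (Proposition~\ref{prop}).
\end{itemize}

\section{Related Work}
Vaswani \etal~\cite{vaswani} proved linear convergence under interpolation for SGD
with Armijo line-search. Mutschler and Zell~\cite{pal} studied a parabolic
line-search close to the one considered here.

For a fixed step size $\alpha$, the contraction factor
$\max\{1-\alpha\mu,\alpha L-1\}$ of a gradient step is
classical~\cite{polyak,taylor}. One standard derivation bounds the eigenvalues of
$I-\alpha\nabla^2f$~\cite{polyak}. It needs second derivatives, or else an additional
smoothing argument. Another first establishes cocoercivity of the gradient of
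$f-\frac\mu2\norm{\cdot}^2$ and then expands a square~\cite{nesterov}. Recently,
Berg Thomsen \etal~\cite{simple} simplified the proof of the corresponding bound for
function values, starting from interpolation inequalities.

Lemma~\ref{lem} below is also known; see Berger \etal~\cite{berger} and Wachsmuth and
Wachsmuth~\cite[Lemma~2.1]{ww}. The latter apply it to a combination of a convex
function and $\norm{\cdot}^2$, as we do. The idea of comparing two tangent planes at
a third point, and of looking in the ball whose diameter joins their base points,
comes from Le~Gruyer's work on $C^{1,1}$ extensions~\cite{legruyer}. Our proof of the
lemma is a geometric form of these arguments. It stays on the boundary of that ball,
where no algebra is needed.

The closest work is the proof in \cite{hao}, the only earlier proof for this
line-search that we know under these hypotheses. It bounds the step size, expands
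$\norm{\theta_{k+1}-\theta^*}^2$, applies strong convexity, bounds the optimality gap
by the gradient norm, bounds the gradient norm by the distance, and finally maximizes
$g_i$ over an interval. We keep its first observation, that the uncapped step lies in
$[1/L_i,1/\mu_i]$. After that, there are three differences: 1) the chain of estimates
is replaced by one application of Pythagoras; 2) the contraction is proved for short
and long steps at once, without the polynomial $g_i$; 3) nothing is lost in the
one-step constant.

\section{The Tangent-Plane Method}
\subsection{Overview}
For a differentiable function $h$, let
$T_x(z)=h(x)+\langle\nabla h(x),z-x\rangle$ be its tangent plane at $x$. Define the
\emph{curvature} of $h$ from $x$ to $z\ne x$ by
\begin{equation}
  c_h(x,z)=\frac{h(z)-T_x(z)}{\frac12\norm{z-x}^2}.
\end{equation}
It is linear in $h$, and it equals $1$ for $h=\frac12\norm{\cdot}^2$. This one
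quantity governs both parts of an iteration. The line-search returns the capped
reciprocal of a curvature of $f_i$. The update is the gradient map of
$\frac12\norm{\cdot}^2-\alpha_kf_i$, whose curvature is $1-\alpha_kc_{f_i}$.

\subsection{Two-point Quadratic Interpolation}
We recall Algorithm~2 of \cite{hao} for the SGD direction. Let $i=i_k$ and
$d=\nabla f_i(\theta_k)$. If $d=0$, the iterate does not move. Otherwise, take any
trial step $\gamma>0$. The parabola that matches
$\alpha\mapsto f_i(\theta_k-\alpha d)$ in value and slope at $0$, and in value at
$\gamma$, is
\[
  q(\alpha)=f_i(\theta_k)+\Big(\frac c2\alpha^2-\alpha\Big)\norm d^2,
  \qquad c=c_{f_i}(\theta_k,\theta_k-\gamma d).
\]
If $c\le0$, the search returns $\gamma$; strong convexity excludes this case. If
$c>0$, it proposes the step $\min\{1/c,\amax\}$. The proposal is accepted when $q$ is
positive there and $f_i$ decreases. A rejected proposal becomes the next trial step,
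and after $K_{max}\ge1$ rounds the last proposal is returned. So, however the search
stops,
\begin{equation}\label{eq:step}
  \alpha_k=\min\{1/c,\ \amax\}\quad\text{for some value $c$ of }c_{f_{i_k}}.
\end{equation}

\subsection{Convergence Analysis}
The hypotheses are those of \cite[Theorem~1]{hao}. For every $i$:
(1) \emph{interpolation}: $\nabla f_i(\theta^*)=0$;
(2) \emph{smoothness}: $\nabla f_i$ is $L_i$-Lipschitz;
(3) \emph{strong convexity}: with $\mu_i>0$, and for all $x,z$,
$f_i(z)\ge f_i(x)+\langle\nabla f_i(x),z-x\rangle+\frac{\mu_i}2\norm{z-x}^2$.
The appendix contains all proofs.

We first pass from a bound on curvature to a bound on gradients.
\begin{lemma}\label{lem}
If $h:\mathbb{R}^m\to\mathbb{R}$ is differentiable and $|c_h|\le r$ everywhere, then
$\norm{\nabla h(x)-\nabla h(y)}\le r\norm{x-y}$ for all $x,y$.
\end{lemma}

One application of the lemma per iteration gives the main result.
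\begin{theorem}\label{thm}
Assume (1)--(3), let $\amax>0$, and put
\begin{equation}\label{eq:r}
  r_i=\max\Big\{1-\mu_i\min\{\tfrac1{L_i},\amax\},\ \
                L_i\min\{\tfrac1{\mu_i},\amax\}-1\Big\}.
\end{equation}
Every run of SGD with quadratic line-search satisfies
$\norm{\theta_{k+1}-\theta^*}\le r_{i_k}\norm{\theta_k-\theta^*}$ for all $k$.
Consequently,
\begin{equation}\label{eq:new}
  \E\norm{\theta_k-\theta^*}^2\le R^k\norm{\theta_0-\theta^*}^2,
  \qquad R=\E_i[r_i^2].
\end{equation}
\end{theorem}

It remains to compare $R$ with the constants of \cite{hao}.
\begin{corollary}\label{cor}
For every cap in the range \eqref{eq:range},
\[
  R\le\E_i\max\Big\{1-\mu_i\amax,\ 1-\frac{\mu_i}{L_i}\Big\}<1.
\]
If also $\amax\ge\max_i1/(L_i+\mu_i)$, then $R\le M$, and so \eqref{eq:old} holds.
\end{corollary}
In particular, the original theorem becomes true on its whole range once
$g_i(\amax)$ is replaced by $1-\mu_i\amax$.

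\section{Examples}
The convergence proof does not use this section. The examples show that the
correction is necessary and that it gives nothing away.

\subsection{Small Values of $\amax$}\label{sec:counter}
Take $n=1$ and $f(s,t)=1+\frac12s^2+t^2$, so that $\mu=1$, $L=2$ and $\theta^*=0$.
The range \eqref{eq:range} is $(0,\frac34)$. Choose $\amax=\frac14$ and
$\theta_0=(1,0)$. On the axis $t=0$ every trial step gives $c=1$, so
$\alpha_k=\frac14$ and $\theta_k=((\frac34)^k,0)$. Thus
\[
  \norm{\theta_k-\theta^*}^2=\Big(\frac9{16}\Big)^k,
  \qquad\text{whereas}\qquad
  M=\max\Big\{1-\frac34+\frac14,\ \frac12\Big\}=\frac12 .
\]
Hence \eqref{eq:old} fails for every $k\ge1$, while \eqref{eq:new} is an equality.
Table~\ref{tab} compares the two rates for other caps.

The gap in \cite[Appendix~B]{hao} is a matter of sign. In the term
$\alpha_k(\alpha_k-1/L_i)\norm{\nabla f_i(\theta_k)}^2$, the squared gradient norm is
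replaced by its upper bound $L_i^2\norm{\theta_k-\theta^*}^2$. This is justified only
if $\alpha_k\ge1/L_i$. That argument therefore covers the caps
$\amax\ge\max_i1/L_i$ in \eqref{eq:range}, all of which fall under the second part of
Corollary~\ref{cor}.

\begin{table}[t]
\centering
\setlength{\tabcolsep}{9pt}
\begin{tabular}{lcccc}
\toprule
$\amax$ & $1/4$ & $1/3$ & $1/2$ & $2/3$\\
\midrule
Printed rate $M$ & $1/2$ (false) & $1/2$ & $1/2$ & $7/9$\\
Sharp one-step rate $R$ & $9/16$ & $4/9$ & $1/4$ & $1/4$\\
\bottomrule
\end{tabular}
\smallskip
\caption{The two rates for $\mu_i=1$ and $L_i=2$.}\label{tab}
\end{table}

\subsection{Worst-case Losses}
Neither Theorem~\ref{thm} nor the theorem of \cite{hao} restricts the trial step.
A short trial step can see one extreme of the curvature while the gradient is
determined by the other. This is the worst case.

\begin{proposition}\label{prop}
Fix constants $0<\mu_i\le L_i$, the sampling distribution, $K_{max}\ge1$, and a cap in
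the range \eqref{eq:range}. The supremum of
$\E\norm{\theta_1-\theta^*}^2/\norm{\theta_0-\theta^*}^2$ over losses satisfying
(1)--(3), initial points $\theta_0\ne\theta^*$ and initial trial steps $\gamma>0$
equals $R$. Hence \eqref{eq:old} holds for all such instances and all $k$ if and only
if $R\le M$.
\end{proposition}

\section{Conclusion}
Linear convergence of SGD with quadratic line-search follows from comparing two
tangent planes on a sphere. The argument recovers the theorem of Hao \etal\ for all
constants for which it is valid and repairs it for the others. The rate is optimal
among bounds of the form \eqref{eq:new} that hold for every $k$; we make no claim that
it is always the asymptotic rate. As in \cite{hao}, the analysis concerns the SGD
direction, without momentum.

\appendix
\section{Proof of Lemma 1}
Let $D=\norm{x-y}>0$. For $z$ on the sphere with diameter $[x,y]$, Pythagoras gives
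\[
  |T_x(z)-T_y(z)|\le\tfrac r2\norm{z-x}^2+\tfrac r2\norm{z-y}^2=\tfrac r2D^2 .
\]
On a sphere of diameter $D$, the maximum and minimum of an affine function differ by
$D$ times the norm of its gradient. Hence
$D\norm{\nabla h(x)-\nabla h(y)}\le rD^2$. \qed

\section{Proof of Theorem 1}
Fix a run and an iteration $k$, and let $i=i_k$. We may assume
$\nabla f_i(\theta_k)\ne0$, since otherwise $\theta_{k+1}=\theta_k=\theta^*$. We have
\begin{equation}\label{eq:curv}
  \mu_i\le c_{f_i}\le L_i .
\end{equation}
Indeed, the lower bound is hypothesis (3), and the upper bound follows by applying
hypothesis (2) to the numerator
$\int_0^1\langle\nabla f_i(x+t(z-x))-\nabla f_i(x),z-x\rangle\,dt$ of $c_{f_i}(x,z)$.

With the number $\alpha_k$ held fixed, put $h=\frac12\norm{\cdot}^2-\alpha_kf_i$.
By \eqref{eq:step},
\[
  c_h=1-\min\{1/c,\amax\}\,c_{f_i},
\]
where both $c$ and $c_{f_i}$ lie in $[\mu_i,L_i]$. So $|c_h|\le r_i$ by \eqref{eq:r}.
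Now $\nabla h(\theta_k)=\theta_{k+1}$, and $\nabla h(\theta^*)=\theta^*$ by
interpolation. Lemma~\ref{lem} therefore gives
\[
  \norm{\theta_{k+1}-\theta^*}\le r_i\norm{\theta_k-\theta^*}.
\]
Thus $\norm{\theta_k-\theta^*}^2\le
r_{i_0}^2\cdots r_{i_{k-1}}^2\norm{\theta_0-\theta^*}^2$, and the product of these
$k$ independent factors has mean $R^k$. \qed

\section{Proof of Corollary 1}
We compare term by term, dropping the index $i$ and writing $a=\amax$.

If $a\ge1/L$, then $r=\max\{1-\mu/L,\,s\}$ with $s=\min\{La-1,\,L/\mu-1\}\ge0$. Since
$La-1<\mu/L$ by \eqref{eq:range}, we get $s^2\le(\mu/L)(L/\mu-1)=1-\mu/L$. So
$r^2\le1-\mu/L$, which suffices for both claims.

If $a<1/L$, then $r=1-\mu a\in(0,1)$, so $r^2\le1-\mu a$. Moreover,
\[
  g(a)-r^2=(L-\mu)\,a\,\big((L+\mu)a-1\big),
\]
which is nonnegative for $a\ge1/(L+\mu)$. \qed

\section{Proof of Proposition 1}
Theorem~\ref{thm} bounds the supremum by $R$. For the converse, let
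$(u_i,v_i)=(\mu_i,L_i)$ if the first entry attains the maximum in \eqref{eq:r}, and
$(u_i,v_i)=(L_i,\mu_i)$ otherwise. Then $r_i=|1-u_is_i|$, where
$s_i=\min\{1/v_i,\amax\}$. For $0<\varepsilon<1$, define on $\mathbb{R}$
\[
  f_i(t)=C+\frac{u_i}2t^2+\frac{v_i-u_i}2\max\{t-1+\varepsilon,\,0\}^2 .
\]
The derivative $f_i'$ is continuous, vanishes at $0$, and has slope $u_i$ to the left
of $1-\varepsilon$ and slope $v_i$ to the right. So hypotheses (1)--(3) hold with
$\theta^*=0$.

Take $\theta_0=1$ and $\gamma=\varepsilon/\max_jL_j$. Since
$d_i=f_i'(1)=u_i+(v_i-u_i)\varepsilon$ lies in $[\mu_i,L_i]$, the trial point lies in
$[1-\varepsilon,1)$. Hence $c=v_i$, and the first proposal is $s_i$. It is accepted:
the parabola is positive when $C$ is large, and \eqref{eq:curv} together with
$s_i\le\amax<2/L_i$ gives
\[
  f_i(1-s_id_i)-f_i(1)\le-s_i\big(1-\tfrac12L_is_i\big)d_i^2<0 .
\]
Therefore $\E|\theta_1|^2=\E_i[(1-s_id_i)^2]$, which tends to $R$ as
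$\varepsilon\to0$.

If $R>M$, these instances violate \eqref{eq:old} at $k=1$ for small $\varepsilon$.
If $R\le M$, then \eqref{eq:old} follows from \eqref{eq:new}. \qed
\end{document}
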